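\documentclass{article}
\usepackage{amsmath,amssymb,times,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dv}{\operatorname{div}_x}
\newcommand{\qed}{\hfill$\square$}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\title{On the geometries that pooling can produce}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging an image over a window of transformations is often expected to flatten the manifold of its transformed copies. We ask which geometries this operation can produce, for the group of rigid motions of the plane. For every window, the metric of a pooled orbit obeys a linear conservation law. For an explicit class of windows, we prove that it obeys no other local identity. The law can always be met by a choice of coordinates, so that, with one fixed window, \textit{every smooth Riemannian three-manifold is locally isometric to the pooled orbit of a planar image}. The isometry is exact, and the image can be chosen with unit norm and with an orbit that is flat before pooling. In particular, the curvature bounds stated by B\'ecigneul (2017) fail in both directions.
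\end{abstract}

\section{Introduction}

What is pooling supposed to do to a representation? The translated and rotated copies of an image form a three-dimensional manifold, its \textit{orbit}. DiCarlo and Cox (2007) proposed that the visual system untangles such manifolds by flattening them little by little. B\'ecigneul (2017) made this a question of Riemannian geometry. He modelled pooling as an average over a compact window in a Lie group, proved a contraction estimate along orbits, and stated bounds on the sectional curvature of the pooled orbit.

What else is known? Before pooling, Donoho and Grimes (2005) found families of images that are isometric to Euclidean space, and Vural and Frossard (2010) bounded the principal curvatures of transformation manifolds. For pooled representations there are stability estimates (Bietti and Mairal, 2019; King et al., 2026), which do not determine curvature. Extrinsic curvature can grow with depth in nonlinear networks, both random (Poole et al., 2016) and trained (Kaufman and Azencot, 2023). We know of no result describing the set of intrinsic geometries that one linear pooling step can reach.

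Why might this set be small? A metric in dimension three depends, up to coordinates, on three functions of three variables. An image is one function of two variables, and the metric of its orbit before pooling depends on only six numbers. The known embedding theorems do not help, because they adapt the ambient construction to the metric. They use its own eigenfunctions (B\'erard et al., 1994; Wang and Zhu, 2015), or a Hilbert norm chosen for it (Kryukov, 2007). Here the group, the norm and the window are fixed, and only the image varies.

We show that, for suitable windows, pooling nevertheless reaches every local geometry. The pooled metric records correlations of the image between pairs of points of the window. If the window has no coincidences, these correlations can be prescribed independently enough to solve for the metric.

Section 2 fixes the setting, and Section 3 states and discusses the theorems. The proofs are in Appendix A.

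\section{Some background}

\subsection{Rigid motions and metrics}

Let $G=\R^2\rtimes SO(2)$. The element $g=(x,\theta)$ acts by $gy=x+R_\theta y$. We use the coordinates $x_1,x_2,x_3=\theta$ and the Haar measure $\mu_G=dx\,d\theta$. Let $\B\subset G$ be the closed unit ball in these coordinates, and let $\|\cdot\|_m$ be the $C^m$ norm of a tensor on $\B$.

All tensors are smooth symmetric $2$-tensors. For complex $1$-forms we write $\eta\odot\eta'=\frac12(\eta\otimes\eta'+\eta'\otimes\eta)$ and $|\eta|^2=\eta\odot\bar\eta$, summing over components if $\eta$ is vector-valued. We also write $v^\perp=R_{\pi/2}v$ and $\langle a\rangle=1+|a|$.

\subsection{Pooled orbits}

An \textit{image} is a real $f\in L^2(\R^2)$ such that $g\mapsto f\circ g$ is a smooth map into $L^2(\R^2)$. The partial derivatives of an image are again images. A \textit{window} is a compact set $G_0\subset G$ with non-empty interior. Following B\'ecigneul (2017), its pooling operator is
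\[
\Phi f=\frac1{\mu_G(G_0)}\int_{G_0}f\circ g^{-1}\,d\mu_G(g).
\]
We parametrize the pooled orbit $\Phi(G\cdot f)$ by $F(g)=\Phi(f\circ g)$. It inherits from $L^2(\R^2)$ the \textit{pooled metric}
\[
h_f=\sum_{a,b=1}^3\langle\partial_aF,\partial_bF\rangle_{L^2}\,dx_a\,dx_b .
\]

\section{Main results: framework and theorems}

Call a tensor $S$ \textit{balanced} if the $1$-form
\[
\dv S=\sum_{a=1}^3(\partial_1S_{1a}+\partial_2S_{2a})\,dx_a
\]
is closed. This is a linear system of second-order equations, which most metrics do not satisfy. Put $\Delta_x=\partial_1^2+\partial_2^2$.

\head{Theorem 1.}
For every window and every image, $\dv h_f=\frac14\,d\,\Delta_x\|F\|_{L^2}^2$. In particular, $h_f$ is balanced.

\step{Proof:} See Appendix A.1.\medskip

This is a form of the stress-energy identity (Baird and Eells, 1981). Our main work is its converse, for the following windows.

A \textit{generic mask} is a union $\Omega$ of $N\geqslant14$ disjoint closed discs of the same radius $r$, whose centres $q_1,\dots,q_N$ have $2N$ coordinates that are algebraically independent over $\mathbb{Q}$. Almost every choice of centres qualifies. The associated window is $G_0=\{g:g^{-1}0\in\Omega\}$, so that
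\begin{equation}\label{pool}
\Phi f(y)=\frac1{2\pi|\Omega|}\int_0^{2\pi}\!\!\int_\Omega f(z+R_\vartheta y)\,dz\,d\vartheta .
\end{equation}
In words, we pool over the translations in $\Omega$ and then over rotations. The window is a neighbourhood of the identity whenever $|q_1|<r$.

The mask comes with a flat balanced metric. If $\bar q$ is the mean of the centres, set
\begin{equation}\label{flat}
h_0=\sum_j|d(gq_j)|^2=N\,|d(g\bar q)|^2+\sum_j|q_j-\bar q|^2\,d\theta^2 .
\end{equation}
Finally, call an image \textit{regular} if:

\textit{(i)} $\|f\|_{L^2}=1$, and $f$ is smooth with $\partial^\alpha f(y)=O(|y|^{-3/2-|\alpha|})$ for every $\alpha$;

\textit{(ii)} $F$ is an injective immersion of all of $G$;

\textit{(iii)} the unpooled orbit $G\cdot f\subset L^2(\R^2)$ is flat.

\head{Theorem 2.}
Fix a generic mask. There are a neighbourhood $U\subset\B$ of the identity, an integer $M$ and $\varepsilon>0$ with the following property. For every balanced metric $h$ on $\B$ with $\|h-h_0\|_M<\varepsilon$, and every $0<\lambda<\varepsilon$, there is a regular image $f$ such that
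\[
h_f=\lambda h\quad\text{on }U.
\]

\step{Proof:} See Appendix A.2.\medskip

Since $h_{cf}=c^2h_f$, every metric in an open subset of the balanced tensors is a pooled metric on $U$. In this sense Theorem 1 is the only local identity. Now, being balanced is a property of a metric together with its coordinates, and suitable coordinates always exist. This gives our main result.

\head{Theorem 3.}
Fix a generic mask. For every point of every smooth Riemannian three-manifold, there is a regular image $f$ such that a neighbourhood of that point is isometric to an open subset of the pooled orbit $(G,h_f)$.

\step{Proof:} See Appendix A.3.\medskip

Replacing $f$ by some $f\circ g_0$ moves this open set to the identity. Taking a space form, we obtain:

\head{Corollary.}
Fix a generic mask. For every $K\in\R$ there is an image of unit norm, with a flat orbit, whose pooled orbit has constant sectional curvature $K$ near $\Phi f$.\medskip

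Hence these windows admit no upper or lower curvature bound in terms of $\|f\|_{L^2}$ and the curvature before pooling.

Let us compare this with the Corollary of B\'ecigneul (2017). It states that the sectional curvature of a pooled orbit is non-negative, with an upper bound that vanishes on the plane spanned by two commuting generators. The orbit of a regular image meets its hypotheses of decay, trivial stabilizer and injectivity. Yet $K=-1$ contradicts the lower bound, and $K=1$ contradicts the upper bound for two translations. The argument given there treats the induced metric as bi-invariant, and $G$ carries no bi-invariant Riemannian metric (Milnor, 1976). The contraction estimate of that paper is not affected.

\step{Remark.} Theorem 3 needs some hypothesis on the window. If $\Omega$ is a single disc, then $F$ depends only on $gq_1$, and $h_f$ is degenerate. If $G_0$ is invariant under conjugation by the rotations about the origin, then $\Phi$ commutes with them, and every pooled metric has the Killing field $\partial_\theta$.\medskip

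The proof of Theorem 2 has three parts. We expand an arbitrary balanced tensor into interference terms between pooled plane waves of equal wavelength (Lemmas 2 and 3). We then use $h_0$ to turn this signed expansion into a sum of squares (Lemma 1). Finally, we place the summands far apart in a single image, where they do not interfere. Building a metric in stages as a sum of squares is an idea of Nash (1954). The last part uses the translation representation of Lax and Phillips (1967).

\section{Conclusion}

One fixed average-pooling operator can turn flat orbits into pieces of any Riemannian three-manifold. Contraction by pooling therefore does not imply flattening, and a theorem that does give flattening must restrict the windows or the images.

Our construction is local, and the images it gives need not have compact support. We have not optimized the number $14$. We do not know whether Theorem 3 holds for a convex mask, or for a box of translations and small rotations.

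\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
M. S. Agranovich and M. I. Vishik. Elliptic problems with a parameter and parabolic problems of general type. \textit{Russian Math. Surveys}, 19, 1964.

P. Baird and J. Eells. A conservation law for harmonic maps. \textit{Lecture Notes in Math.}, 894, 1981.

G. B\'ecigneul. On the effect of pooling on the geometry of representations. arXiv:1703.06726, 2017.

P. B\'erard, G. Besson and S. Gallot. Embedding Riemannian manifolds by their heat kernel. \textit{Geom. Funct. Anal.}, 4, 1994.

A. Bietti and J. Mairal. Group invariance, stability to deformations, and complexity of deep convolutional representations. \textit{JMLR}, 20, 2019.

J. J. DiCarlo and D. D. Cox. Untangling invariant object recognition. \textit{Trends Cogn. Sci.}, 11, 2007.

D. L. Donoho and C. Grimes. Image manifolds which are isometric to Euclidean space. \textit{J. Math. Imaging Vision}, 23, 2005.

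D. Gilbarg and N. S. Trudinger. \textit{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

I. Kaufman and O. Azencot. Data representations' study of latent image manifolds. \textit{ICML}, 2023.

E. J. King, D. G. Mixon, M. Perlmutter and L. Ver Hoef. Transversal pooling neural networks. arXiv:2609.36237, 2026.

A. A. Kryukov. Quantum mechanics on Hilbert manifolds: the principle of functional relativity. arXiv:0704.3306, 2007.

P. D. Lax and R. S. Phillips. \textit{Scattering Theory}. Academic Press, 1967.

J. Milnor. Curvatures of left invariant metrics on Lie groups. \textit{Adv. Math.}, 21, 1976.

J. Nash. $C^1$ isometric imbeddings. \textit{Ann. of Math.}, 60, 1954.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. \textit{NIPS}, 2016.

E. Vural and P. Frossard. Curvature analysis of pattern transformation manifolds. \textit{ICIP}, 2010.

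X. Wang and K. Zhu. Isometric embeddings via heat kernel. \textit{J. Differential Geom.}, 99, 2015.

G. N. Watson. \textit{A Treatise on the Theory of Bessel Functions}. Cambridge University Press, 1944.\par}

\appendix
\section{Proofs of the theorems and lemmas}

Constants may depend on the mask.

\subsection{Proof of Theorem 1}

Let $\Delta$ be the Laplacian in the pixel variable $y$. It commutes with rigid motions, hence with $\Phi$. Also $\Delta_x(f\circ g)=\Delta(f\circ g)$. Therefore $\Delta_xF=\Delta F$. As $\Delta$ is symmetric,
\[
\sum_{i=1}^2\partial_i\langle\partial_iF,\partial_aF\rangle
=\langle\Delta F,\partial_aF\rangle+\sum_{i=1}^2\langle\partial_iF,\partial_a\partial_iF\rangle
=\tfrac12\partial_a\Big(\langle\Delta F,F\rangle+\sum_{i=1}^2\|\partial_iF\|^2\Big).
\]
The last bracket equals $\frac12\Delta_x\|F\|^2$.\qed

\subsection{Proof of Theorem 2}

\step{Plane waves.} For $\omega\in\R^2$, put
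\begin{equation}\label{u}
u_\omega(g)=\frac1{|\Omega|}\int_\Omega e^{\ii\omega\cdot gz}\,dz=\Lambda(|\omega|)\sum_je^{\ii\omega\cdot gq_j},
\qquad \Lambda(\rho)=\frac{2J_1(r\rho)}{Nr\rho}.
\end{equation}
If $u$ and $u'$ both solve $\Delta_xu=-\rho^2u$, then
$\dv(du\odot du')=\frac12d(\nabla_xu\cdot\nabla_xu'-\rho^2uu')$.
So $du_\omega\odot\overline{du_{\omega'}}$ is balanced whenever $|\omega|=|\omega'|$.

\step{Profiles.} We regard $n\in S^1$ both as a unit vector and as a complex number, and $dn$ is the uniform probability measure. A \textit{profile} is a Schwartz function $w(s,n)=\int_\R\hat w(\rho,n)e^{\ii\rho s}d\rho$ on $\R\times S^1$. It defines
\[
f_w(y)=\int_\R\int_{S^1}|\rho|^{1/2}\,\hat w(\rho,n)\,e^{\ii\rho n\cdot y}\,dn\,d\rho .
\]
Plancherel's theorem in polar coordinates gives
\begin{equation}\label{planch}
\|f_w\|_{L^2}^2=\tfrac12\iint|w(s,n)+w(-s,-n)|^2\,dn\,ds .
\end{equation}
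The function $\partial_if_w$ has profile $n_i\partial_sw$, and $f_w\circ g$ has profile $w(s+x\cdot R_\theta n,R_\theta n)$. Hence $f_w$ is an image if $w$ is real. The derivatives of order $m$ of its Fourier transform are $O(|\omega|^{-1/2-m})$ at $0$ and decrease rapidly at infinity. A dyadic decomposition then gives the decay in \textit{(i)}.

By \eqref{pool}, the function $\Phi(f_w\circ g)$ has the following profile, which does not depend on the angular variable:
\[
V_w(s,g)=\frac1{|\Omega|}\int_\Omega\int_{S^1} w(s+n\cdot gz,n)\,dn\,dz .
\]
Let $T=1+\max_\Omega|z|$. For $g\in\B$, the support of $V_w(\cdot,g)$ lies within $T$ of the $s$-support of $w$. Define the real balanced tensor
\begin{equation}\label{E}
E(w)=\int_\R|d_gV_w|^2\,ds=2\pi\int_\R\Big|\int_{S^1}\hat w(\rho,n)\,du_{\rho n}\,dn\Big|^2d\rho,
\end{equation}
and the vector
\[
I(w)=\Big(\iint|w|^2\,dn\,ds,\ \iint|\partial_sw|^2\,n^2\,dn\,ds\Big)\in\R\times\mathbb{C}.
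\]

A \textit{family} is a finite or infinite sequence $W=(w_\nu)_{\nu\geqslant1}$ of profiles, supported in a common compact set, with $\|w_\nu\|_{C^m}=O(\nu^{-p})$ for all $m,p$. Put $E(W)=\sum E(w_\nu)$ and $I(W)=\sum I(w_\nu)$. Families can be rescaled and interleaved, so the pairs $(E(W),I(W))$ form a convex cone. The following lemma is proved in A.4.

\head{Lemma 1.}
There are a neighbourhood $U\subset\B$ of the identity and constants $M,\varepsilon_1,C>0$ such that, for every real balanced $S$ on $\B$ with $\|S\|_M\leqslant\varepsilon_1$, some family $W$ satisfies $E(W)=h_0+S$ on $U$ and $|I(W)|\leqslant C$.\medskip

From now on, fix $\chi\in C_c^\infty(\R)$ with $\chi\geqslant0$, and $\chi>0$ on $[-2T,2T]$.

\step{Adjusting $I$.} For $a,b\in\mathbb{C}$, the profile $w^*=\chi(s)n^l(a+bn^2)$ has
\[
I(w^*)=\big(c_1(|a|^2+|b|^2),\ c_2a\bar b\big),
\]
with $c_1,c_2>0$ independent of $l$. Integration by parts in $n$ shows that $\|E(w^*)\|_M\to0$ as $l\to\infty$. Fix four pairs $(a,b)$ for which the points $I(w^*)$ span a tetrahedron containing $(1,0)$ in its interior. Take $\varepsilon\leqslant\varepsilon_1/3$ so small that this remains true when each vertex moves by at most $(C+1)\varepsilon$.

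Let $h$ and $\lambda$ be given. Choose a family $W_0$ containing, for every $l\in\Z$, infinitely many positive multiples of $\chi(s)n^l$. Scale it so that $\|E(W_0)\|_M\leqslant\lambda\varepsilon$ and $|I(W_0)|\leqslant\lambda$. For each of the four pairs, choose $l$ with $\|E(w^*)\|_M\leqslant\lambda\varepsilon$, and let $W$ be given by Lemma 1 for
\[
S=h-h_0-\lambda^{-1}\big(E(w^*)+E(W_0)\big).
\]
The family made of $\sqrt\lambda\,W$, $w^*$ and $W_0$ has $E=\lambda h$ on $U$, and its $I$ is within $(C+1)\lambda$ of $I(w^*)$. A convex combination of the four therefore gives a family with
\[
E=\lambda h\ \text{ on }U,\qquad I=(1,0).
\]
Replacing each member by its real and imaginary parts changes neither quantity. Call the resulting real family $(w_\nu)$.

\step{The image.} Set $w(s,n)=\sum_\nu w_\nu(s-A\nu^2,n)$. Here $A$ is so large that the $s$-supports of the summands, enlarged by $T$, are disjoint and lie in $s>0$. The rapid decrease of the family makes $w$ a profile. Let $f=f_w$. By \eqref{planch} and disjointness,
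\[
h_f=\sum_\nu E(w_\nu)=\lambda h\ \text{ on }U,\qquad \|f\|_{L^2}=1,\qquad \int(\partial_1f+\ii\partial_2f)^2\,dy=0 .
\]

We check \textit{(ii)}. Suppose $F(g)=F(g')$. By \eqref{planch}, $V_w(\cdot,g)-V_w(\cdot,g')$ is odd. It vanishes near $-\infty$, hence near $+\infty$. The gaps between the summands tend to infinity, so $V_{w_\nu}(\cdot,g)=V_{w_\nu}(\cdot,g')$ for all large $\nu$. By the choice of $W_0$, the same equality holds for every profile $\chi(s)n^l$. As $\hat\chi\neq0$ almost everywhere, $u_\omega(g)=u_\omega(g')$ for all $\omega$, which means $g\Omega=g'\Omega$. The distances between centres are all distinct, so $g=g'$. In the same way, a tangent vector annihilated by $dF$ is annihilated by every $du_\omega$. By \eqref{u} it is then annihilated by every $d(gq_j)$, and so it is zero.

We check \textit{(iii)}. The unpooled metric is
\[
\int\big(\nabla f(y)\cdot(dx-x^\perp d\theta+y^\perp d\theta)\big)^2dy,
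\]
and we have arranged that $\int\nabla f\otimes\nabla f$ is $c$ times the identity, with $c>0$. Completing the square, this metric equals
\[
c\,|dx-(x-x_0)^\perp d\theta|^2+c'd\theta^2=c\,\big|d\big(R_{-\theta}(x-x_0)\big)\big|^2+c'd\theta^2
\]
for some constants $x_0$ and $c'$. We have $c'>0$ by \textit{(ii)}, and the metric is flat.\qed

\subsection{Proof of Theorem 3}

Use on $G$ the coordinates $z=(X,\theta)$, where $X=g\bar q-\bar q$. In them $h_0$ has constant coefficients, by \eqref{flat}. We have $\partial_{X_i}=\partial_{x_i}$, and $\dv S=\sum_{i\leqslant2}(\mathcal{L}_{\partial_i}S)(\partial_i,\cdot)$ depends only on these two vector fields. So the balance condition keeps its form.

Choose a chart centred at the given point in which the given metric $\mathsf{g}$ satisfies $\mathsf{g}(0)=h_0$. Let $\Gamma$ be its Christoffel symbols. For small $t$, the metric with coefficients $\mathsf{g}_t(z)=\mathsf{g}(tz)$ is isometric to $t^{-2}\mathsf{g}$. It tends to $h_0$ smoothly on compact sets as $t\to0$.

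Fix a closed disc $\mathbb{D}$ such that $\B$ lies in the interior of $\mathbb{D}\times[-2,2]$. For each $\theta\in[-2,2]$, consider the Dirichlet problem for a harmonic map $\Psi(\cdot,\theta)$ from $\mathbb{D}$ to $\mathsf{g}_t$:
\[
\Delta_X\Psi+t\sum_{i=1}^2\Gamma(t\Psi)(\partial_i\Psi,\partial_i\Psi)=0,\qquad \Psi=(X,\theta)\ \text{ on }\partial\mathbb{D}.
\]
At $t=0$ the solution is $(X,\theta)$, and the linearization is the Dirichlet Laplacian. By Proposition B.1, the implicit function theorem and compactness in $\theta$, there is a solution for small $t$. It depends smoothly on $(t,\theta)$ with values in $C^{M+2,1/2}(\mathbb{D})$. Elliptic regularity, applied to the equation and its $\theta$-derivatives, shows that $\Psi$ is jointly smooth in the interior. As $t\to0$, $\Psi$ tends to the identity in $C^{M+1}$. So for small $t$ it is an embedding, and $0\in\Psi(\operatorname{int}U)$.

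Let $h=\Psi^*\mathsf{g}_t$. Harmonicity says that $\sum_{i\leqslant2}\nabla_i\partial_i\Psi=0$. Hence
\[
\sum_{i=1}^2\partial_ih_{ia}=\sum_{i=1}^2\mathsf{g}_t(\partial_i\Psi,\nabla_a\partial_i\Psi)=\tfrac12\partial_a(h_{11}+h_{22}),
\]
and $h$ is balanced. Moreover $\|h-h_0\|_M\to0$. For small $t>0$, Theorem 2 with $\lambda=t^2$ gives a regular image with $h_f=t^2h=(t\Psi)^*\mathsf{g}$ on $U$.\qed

\subsection{Proof of Lemma 1}

We start from the following linear statement, proved in A.5.

\head{Lemma 2.}
There is a neighbourhood $U\subset\B$ of the identity such that every balanced $S$ on $\B$ has, on $U$, a countable expansion
\[
S=\sum_\iota c_\iota\,du_{\omega_\iota}\odot\overline{du_{\omega'_\iota}},\qquad|\omega_\iota|=|\omega'_\iota| .
\]
It satisfies $\sum_\iota|c_\iota|\langle\omega_\iota\rangle^p\leqslant C_p\|S\|_{M_p}$ for all $p$, where $C_p$ and $M_p$ do not depend on $S$.

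\step{Step 1: passing to compactly supported profiles.}
Let $\delta=\pi/(3T)$ and $\Theta=2\pi|\hat\chi|^2$. The function
\[
\phi(\tau)=\int\Theta(\rho)e^{\ii\rho\tau}d\rho=\int\chi(s+\tau)\chi(s)\,ds
\]
is positive on $[-3T,3T]$. Take $\zeta\in C_c^\infty((-3T,3T))$ equal to $1$ near $[-2T,2T]$, and expand $e^{\ii\rho_0\tau}\zeta(\tau)/\phi(\tau)$ in a Fourier series on $[-3T,3T]$. We get a Schwartz function $\gamma$ such that, for $\tau$ near $[-2T,2T]$ and all $\rho_0$,
\begin{equation}\label{samp}
e^{\ii\rho_0\tau}=\sum_{j\in\Z}\gamma(\rho_0-\delta j)\int\Theta(\rho-\delta j)e^{\ii\rho\tau}d\rho .
\end{equation}
Define the balanced tensors
\[
B_j(n,n')=\int\Theta(\rho-\delta j)\,du_{\rho n}\odot\overline{du_{\rho n'}}\,d\rho,
\qquad B_j^{ll'}=\iint B_j(n,n')\,n^l(n')^{-l'}\,dn\,dn' .
\]
On $\B$, the tensor $du_{\rho n}\odot\overline{du_{\rho n'}}$ is a superposition of the functions $\rho^2e^{\ii\rho\tau}$ with $|\tau|\leqslant2T$, by \eqref{u}. Differentiating \eqref{samp} twice in $\tau$ therefore gives
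\[
du_{\rho_0n}\odot\overline{du_{\rho_0n'}}=\sum_j\gamma(\rho_0-\delta j)B_j(n,n').
\]

Each derivative of $u_{\rho n}$ in $g$ or $n$ costs at most a factor $C\langle\rho\rangle$. Integration by parts gives
$\|B_j^{ll'}\|_m\leqslant C_{m,p}\langle j\rangle^{m+p+2}(1+|l|+|l'|)^{-p}$.
For an integer $L\geqslant1$, put $L_j=L\langle j\rangle^2$. Then, for all $m$ and $p$,
\begin{equation}\label{tail}
\tau_m(L):=\sum_j\ \sum_{\max(|l|,|l'|)>L_j}\|B_j^{ll'}\|_m=O(L^{-p}).
\end{equation}

Let $S$ be real and balanced. Apply Lemma 2, and expand each $B_j(n,n')$ in its Fourier series. On $U$ we obtain
\begin{equation}\label{exp}
S=\sum_{j,l,l'}c_{jll'}B_j^{ll'},\qquad|c_{jll'}|\leqslant a_j,\qquad\sum_j\langle j\rangle^pa_j\leqslant C_p\|S\|_{M_p},
\end{equation}
with $a_j=\sum_\iota|c_\iota\,\gamma(|\omega_\iota|-\delta j)|$. Since $\overline{B_j^{ll'}}=B_j^{l'l}$, we may take $c_{jll'}$ Hermitian in $(l,l')$. Set $M=M_6$. By \eqref{E}, for any finite sequence $(z_l)$,
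\begin{equation}\label{square}
\sum_{l,l'}z_l\bar z_{l'}B_j^{ll'}=E\Big(\chi(s)e^{\ii\delta js}\sum_lz_ln^l\Big).
\end{equation}

\step{Step 2: room around $h_0$.}
The tensors $H(\rho)=\int|du_{\rho n}|^2dn$ are left-invariant on $G$, so their real span $\mathcal{V}$ is finite-dimensional. By Parseval's identity,
\[
H_j:=\sum_lB_j^{ll}=\int\Theta(\rho-\delta j)H(\rho)\,d\rho\in\mathcal{V},\qquad\|H_j\|_0\leqslant C\langle j\rangle^2 .
\]
Let $\varphi\neq0$ be a smooth radial bump, and let $\psi$ be its convolution with the indicator of the disc of radius $r$. Take the support of $\varphi$ so small that the functions $\psi(\cdot-q_j)$ have disjoint supports. Since $\psi$ is radial, Plancherel's theorem gives, with $c,c'>0$,
\[
\int_{\R^2}|\hat\varphi(\omega)|^2\,|du_\omega|^2\,d\omega=c\int_{\R^2}\Big|d_g\sum_j\psi(y-gq_j)\Big|^2dy=c'h_0 .
\]
Thus $h_0$ is an integral of the $H(\rho)$ against an almost everywhere positive weight. A non-zero linear form on $\mathcal{V}$ that is non-negative on all $H(\rho)$ is therefore positive at $h_0$. Hence $h_0$ is interior, in $\mathcal{V}$, to the convex cone generated by the $H(\rho)$.

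It follows that there are $\varepsilon_0>0$ and finitely many $\rho_i$ with this property: if $H\in\mathcal{V}$ and $\|H\|_0\leqslant\varepsilon_0$, then $\frac12h_0-H$ is a combination of the $H(\rho_i)$ with coefficients in $[0,C]$.

Each $H(\rho_i)$ is a limit in $C^\infty(\B)$ of tensors $E(W)$ with $W$ finite. To see this, take the profiles $\|\chi\|_{L^2}^{-1}A^{-1/2}\chi(s/A)e^{\ii\rho_is}n^l$ with $|l|\leqslant L'$. Let $L'\to\infty$, and then $A\to\infty$.

\step{Step 3: one stage.}
Suppose $\|S\|_M\leqslant\varepsilon_1$, where $\varepsilon_1$ is chosen below. The matrix
\[
P_j=(c_{jll'})_{|l|,|l'|\leqslant L_j}+3L_ja_j\,\mathrm{Id}
\]
is positive semidefinite by diagonal dominance, and $\operatorname{tr}P_j\leqslant12L_j^2a_j$. Diagonalize it and apply \eqref{square}. This gives at most $3L_j$ profiles for each $j$. Together they form a collection $W'$ with $E(W')=S+H-S_1$ on $U$, where
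\[
H=\sum_j3L_ja_jH_j,\qquad
S_1=\sum_j\ \sum_{\max(|l|,|l'|)>L_j}\big(c_{jll'}+3L_ja_j\mathbf{1}_{l=l'}\big)B_j^{ll'} .
\]
By \eqref{exp}, $\|H\|_0\leqslant C_0L\varepsilon_1$ and $\|S_1\|_m\leqslant C_0L\varepsilon_1\tau_m(L)$, with $C_0$ independent of $L$ and $\varepsilon_1$. Using \eqref{tail}, fix $L$ with $C_0L\tau_M(L)\leqslant\frac14$. Then set $\varepsilon_1=\varepsilon_0/(C_0L)$.

Next, fix sufficiently good approximations of the $H(\rho_i)$ as in Step 2. We can then write $\frac12h_0-H=E(W'')+S_2$, where $W''$ consists of bounded multiples of finitely many fixed profiles, $\|S_2\|_M\leqslant\varepsilon_1/4$, and $\|S_2\|_m\leqslant C_m$. With $S'=2(S_1+S_2)$, we have
\begin{equation}\label{stage}
\tfrac12h_0+S=E(W')+E(W'')+\tfrac12S'\quad\text{on }U .
\end{equation}
The tensor $S'$ is real and balanced on all of $\B$. It satisfies $\|S'\|_M\leqslant\varepsilon_1$ and $\|S'\|_m\leqslant C_m$ for every $m$, with $C_m$ independent of $S$. Also
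\[
|I(W')|+|I(W'')|\leqslant C+C\sum_j\langle j\rangle^2\operatorname{tr}P_j\leqslant C+C\sum_j\langle j\rangle^6a_j\leqslant C' .
\]

\step{Step 4: iteration.}
Put $S^{(0)}=S$ and $S^{(k+1)}=(S^{(k)})'$. Multiply the $k$-th instance of \eqref{stage} by $2^{-k}$ and sum. This gives $h_0+S=E(W)$ on $U$, where $W$ collects the profiles of every stage $k$, multiplied by $2^{-k/2}$. Clearly $|I(W)|\leqslant2C'$.

It remains to see that $W$ is a family. Its members have a common compact support. The $S^{(k)}$ are bounded in every $C^m$, so by \eqref{exp} a profile with indices $(k,j)$ has $C^m$ norm $O(2^{-k/2}\langle j\rangle^{-p})$ for all $m,p$. Here the members of $W''$ are given the index $j=0$. The number of profiles with $k+|j|\leqslant A$ is polynomially bounded in $A$. Listing them by increasing $k+|j|$ therefore gives a family.\qed

\subsection{Proof of Lemma 2}

For a unit vector $v$, write $\alpha_i=v\cdot q_i$ and $\beta_i=v^\perp\cdot q_i$. Call an ordered pair $(i,j)$ \textit{isolated} for $v$ if $\alpha_i\neq\alpha_j$, and $\beta_i-\beta_j\neq\beta_{i'}-\beta_{j'}$ for every other ordered pair $(i',j')$, including those with $i'=j'$. For such a pair and real $\nu,\kappa$, put
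\begin{equation}\label{tl}
t=\frac{\nu+\kappa(\beta_i+\beta_j)/2}{\alpha_i-\alpha_j},\qquad
\ell=t\,\frac{\alpha_i+\alpha_j}2-\kappa\,\frac{\beta_i-\beta_j}4 .
\end{equation}
Genericity enters through the following lemma, proved in A.6.

\head{Lemma 3.}
For every unit vector $v$ and every real $(\nu,\kappa)\neq(0,0)$, the vectors $(1,t^2,t\ell,\ell^2)$ of the isolated pairs span $\R^4$.

\step{Step 1: one Fourier mode.}
Let $k=\kappa v$ with $\kappa\geqslant1$. Let $e^{\ii k\cdot x}Q(\theta)$ be balanced, where $Q$ is supported in $(-1,1)$. We take components in the coordinates $(v\cdot x,\,v^\perp\cdot x,\,\theta)$. The balance condition then reads $Q_{12}=0$ and $\ii\kappa Q_{13}=Q_{11}'$. So such a tensor is determined by its components $11$, $22$, $23$ and $33$.

Now let $\alpha_i=v\cdot R_\theta q_i$ and $\beta_i=v^\perp\cdot R_\theta q_i$ depend on $\theta$, so that $\alpha_i'=-\beta_i$ and $\beta_i'=\alpha_i$. For $t\in\R$, the frequencies $\omega_\pm=tv^\perp\pm k/2$ have the same length $\rho=(t^2+\kappa^2/4)^{1/2}$. By \eqref{u},
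$du_{\omega_+}\odot\overline{du_{\omega_-}}=\Lambda(\rho)^2Y_k(t)$, where $Y_k(t)$ is the balanced tensor
\begin{equation}\label{Y}
Y_k(t)=e^{\ii k\cdot x}\sum_{i,j}e^{\ii\kappa(\alpha_i+\alpha_j)/2}\,e^{\ii t(\beta_i-\beta_j)}\,\xi_i^+\odot\xi_j^-,
\qquad\xi_i^\pm=\Big(\pm\frac\kappa2,\ t,\ t\alpha_i\mp\frac\kappa2\beta_i\Big).
\end{equation}
With $\nu$ and $\ell$ related to $t$ by \eqref{tl}, the four components of $\xi_i^+\odot\xi_j^-$ are
\begin{equation}\label{four}
-\kappa^2/4,\qquad t^2,\qquad t\ell,\qquad\ell^2-\nu^2/4 .
\end{equation}

We look for rapidly decreasing coefficients $\sigma_t$ such that, for small $\theta$,
\begin{equation}\label{mode}
\sum_t\sigma_tY_k(t)=e^{\ii k\cdot x}Q(\theta).
\end{equation}
Put $\sigma(z)=\sum_t\sigma_te^{\ii tz}$. By \eqref{Y}, the pair $(i,j)$ contributes to the left side only through $\sigma,\sigma',\sigma''$ at the point $\beta_i-\beta_j\in(-2T,2T)$. It thus suffices to construct the function $\sigma$ on that interval.

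Fix a direction $v_0$, and let $v=R_{\theta_1}v_0$ be close to it. Then $\alpha_i$ and $\beta_i$ are fixed functions of $\vartheta=\theta-\theta_1$. Take $\eta>0$ small. For each pair isolated for $v_0$, the function $\beta_i-\beta_j$ maps $[-2\eta,2\eta]$ diffeomorphically onto an interval, and this interval is disjoint from the corresponding image for every other pair. We take $\sigma$ supported in these intervals. For $|\vartheta|<2\eta$, the non-isolated pairs then contribute nothing, and the functions
\[
y_{ij}(\vartheta)=e^{\ii\kappa(\alpha_i+\alpha_j)/2}\,\sigma(\beta_i-\beta_j),\qquad(i,j)\text{ isolated},
\]
are independent unknowns. With $D=-\ii\partial_\vartheta$, multiplying $\sigma_t$ by $t$ acts on $y_{ij}$ as the operator
\[
(\alpha_i-\alpha_j)^{-1}\big(D+\kappa(\beta_i+\beta_j)/2\big).
\]

The $11$-component of \eqref{mode} is $-\frac14\kappa^2\sum y_{ij}=Q_{11}$. Apply $-4\kappa^{-2}(D^2+\kappa^2)$ to it. The four equations become a system of ordinary differential equations,
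\[
\mathcal{P}y=\big(-4\kappa^{-2}(D^2+\kappa^2)Q_{11},\ Q_{22},\ Q_{23},\ Q_{33}\big),
\qquad\mathcal{P}=\sum_{a+b\leqslant2}C_{ab}(\vartheta)\kappa^aD^b,
\]
with smooth matrices $C_{ab}$ independent of $\kappa$. By \eqref{four}, the symbol $p(\nu,\kappa)=\sum_{a+b=2}C_{ab}(0)\kappa^a\nu^b$ has the columns
\[
(\nu^2+\kappa^2,\ t^2,\ t\ell,\ \ell^2-\nu^2/4).
\]
By Lemma 3, it has rank $4$ for all real $(\nu,\kappa)\neq0$.

We solve the system by freezing coefficients, as for elliptic problems with a parameter (Agranovich and Vishik, 1964). Take $\zeta_0\in C_c^\infty((-2\eta,2\eta))$, with values in $[0,1]$ and equal to $1$ on $[-\eta,\eta]$. Extend $\mathcal{P}$ to $\R$ by using the coefficients $C_{ab}(\vartheta\zeta_0(\vartheta))$. Let $\mathcal{R}$ be the Fourier multiplier with symbol $p^*(pp^*)^{-1}$, which is homogeneous of degree $-2$ in $(\nu,\kappa)$.

The operator $\mathcal{E}=\mathrm{Id}-\mathcal{P}\mathcal{R}$ has norm at most $C\eta+C/\kappa$ on $L^2(\R)$. Fix $\eta$ and $\kappa_0\geqslant1$ so that this is at most $\frac12$ for $\kappa\geqslant\kappa_0$. Now $\mathcal{E}$ is a finite sum of products of fixed smooth functions, constant outside a compact set, with uniformly bounded multipliers. Its iterated commutators with $D$ are therefore uniformly bounded. By Proposition B.2, $\mathcal{R}(\mathrm{Id}-\mathcal{E})^{-1}$ is a right inverse of $\mathcal{P}$, bounded on each $H^m(\R)$ uniformly in $\kappa\geqslant\kappa_0$.

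Let $y$ be the resulting solution. The first row of $\mathcal{P}$ was not changed by the extension, and $D^2+\kappa^2$ is injective on $H^2(\R)$. So the original $11$-equation holds too. Define $\sigma$ from the functions $\zeta_0y_{ij}$. Then $\sigma\in C_c^\infty((-2T,2T))$ solves our problem for $|\vartheta|<\eta$, and
\begin{equation}\label{sig}
\|\sigma\|_{C^m}\leqslant C_m\kappa^m\|Q\|_{C^{m+3}} .
\end{equation}
Finitely many of the arcs $|\theta_1|<\eta/2$ cover the circle of directions. We may therefore use the same $\kappa_0$, the same $C_m$ and the same range $|\theta|<\theta_0$ for all $v$.

For any $\tau\in[0,\delta]$, expand $\sigma$ on $[-3T,3T]$ with the frequencies $t\in\tau+\delta\Z$. This gives \eqref{mode} for $|\theta|<\theta_0$, with $|\sigma_t|\leqslant C_m\langle t\rangle^{-m}\|\sigma\|_{C^m}$.

\step{Step 2: decomposition into modes.}
Let $S$ be balanced on $\B$, and write $\dv S=d\pi_0$. Let $\psi_1$ be the Newtonian potential in $x$ of a cut-off of $\pi_0$, so that $\Delta_x\psi_1=\pi_0$ for $|x|,|\theta|\leqslant\frac12$. There, $\tilde S_{ab}=S_{ab}-\partial_a\partial_b\psi_1$ satisfies $\dv\tilde S=0$. The Poincar\'e lemma in $x$ gives functions $\psi_2,\psi_3,\psi_4$ with
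\[
(\tilde S_{11},\tilde S_{12},\tilde S_{22})=(\partial_2^2\psi_2,-\partial_1\partial_2\psi_2,\partial_1^2\psi_2),\quad
(\tilde S_{13},\tilde S_{23})=(\partial_2\psi_3,-\partial_1\psi_3),\quad\tilde S_{33}=\psi_4 .
\]
These constructions lose only a fixed number of derivatives. Conversely, any four functions $\psi_1,\dots,\psi_4$ define a balanced tensor through the same formulas.

Let $\varepsilon_2=\min(\frac14,\theta_0,\frac1{2\kappa_0})$ and $U=\{|x|,|\theta|<\varepsilon_2\}$. Cutting off the four functions gives a balanced tensor equal to $S$ on $U$ and supported in $|x|,|\theta|<2\varepsilon_2$. Expand it for $x\in[-\pi\varepsilon_2,\pi\varepsilon_2]^2$ as
\[
\sum_ke^{\ii k\cdot x}Q_k(\theta),\qquad k\in\varepsilon_2^{-1}(\Z+\tfrac12)^2 .
\]
Every such $k$ has $|k|\geqslant\kappa_0$. Every mode is balanced, since the equations have constant coefficients. Also $\|Q_k\|_{C^m}\leqslant C_{m,p}|k|^{-p}\|S\|_{m+p+m_0}$ for a fixed $m_0$.

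Apply Step 1 to each mode. We get $S=\sum_{k,t}\sigma_{k,t}Y_k(t)$ on $U$. By \eqref{sig}, for each $p$ the sum $\sum|\sigma_{k,t}|(1+|k|+|t|)^p$ is bounded by a constant times some norm $\|S\|_m$.

\step{Step 3: dividing by $\Lambda^2$.}
It remains to choose $\tau$ so that $\Lambda(\rho)$ is never too small. Let $z_1<z_2<\cdots$ be the positive zeros of $\Lambda$. For $j\in\Z$, $k$ as above and $a\geqslant1$, consider the set of $\tau$ such that
\[
\big|(\tau+\delta j)^2+|k|^2/4-z_a^2\big|<c\,(1+|j|+|k|+a)^{-10}.
\]
It has measure at most $3\sqrt c\,(1+|j|+|k|+a)^{-5}$. These bounds are summable over $(j,k,a)$. For small $c$, some $\tau\in[0,\delta]$ therefore avoids all the sets, and it does not depend on $S$.

For this $\tau$, each $\rho$ that occurs is at distance at least $c'\langle\rho\rangle^{-11}$ from the zeros. Proposition B.3 gives $|\Lambda(\rho)|\geqslant c''\langle\rho\rangle^{-13}$. The coefficients $\sigma_{k,t}\Lambda(\rho)^{-2}$ then satisfy the required estimates.\qed

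\subsection{Proof of Lemma 3}

Call $c\in\Z^N\setminus\{0\}$ \textit{exceptional} if $\sum c_iq_i$ is parallel or perpendicular to $v$. If $c$ and $c'$ are both exceptional, then the vectors $\sum c_iq_i$ and $\sum c'_iq_i$ have zero scalar product or zero determinant. By algebraic independence, this relation holds identically in the coordinates. The scalar product never vanishes identically, and the determinant does so only if $c$ and $c'$ are proportional. So all exceptional vectors have the same support.

Suppose that $i\neq j$ and that $(i,j)$ is not isolated. With $(\mathbf{e}_i)$ the standard basis of $\Z^N$, either $\mathbf{e}_i-\mathbf{e}_j$ is exceptional, or $\mathbf{e}_i-\mathbf{e}_j-\mathbf{e}_{i'}+\mathbf{e}_{j'}$ is exceptional for some $(i',j')\neq(i,j)$. The support of that vector has at most four elements and contains $i$ or $j$. After discarding at most four centres, every pair of distinct remaining centres is therefore isolated. At least ten centres remain.

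By homogeneity, assume $\nu^2+\kappa^2=1$. The field $\mathbb{F}$ generated by $\nu$, $\kappa$ and the coordinates of $v$ has transcendence degree at most $2$ over $\mathbb{Q}$. Hence all but at most two of the remaining coordinates form an algebraically independent set over $\mathbb{F}$. We can thus select eight centres whose sixteen coordinates are algebraically independent over $\mathbb{F}$.

Split these centres into four disjoint pairs. The determinant of the four vectors $(1,t^2,t\ell,\ell^2)$ is a rational function of the sixteen coordinates, with coefficients in $\mathbb{F}$. It suffices to show that it is not identically zero.

As the two points of a pair vary, $(t,\ell)$ covers an open subset of $\R^2$. Indeed, in \eqref{tl} we vary $\beta_i\pm\beta_j$ if $\kappa\neq0$, and $\alpha_i\pm\alpha_j$ if $\kappa=0$. The functions $1,t^2,t\ell,\ell^2$ are linearly independent on every non-empty open set. As the four pairs vary independently, some choice of them has non-zero determinant.\qed

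\section{Supplementary material}

We used the following standard facts.

\head{Proposition B.1} (Gilbarg and Trudinger, 2001, Chapter 6).
For a closed disc $\mathbb{D}$ and $m\geqslant0$, the Laplacian is an isomorphism from the space of functions in $C^{m+2,1/2}(\mathbb{D})$ that vanish on $\partial\mathbb{D}$ onto $C^{m,1/2}(\mathbb{D})$.

\head{Proposition B.2.}
Let $\mathcal{E}$ have norm at most $\frac12$ on $L^2(\R;\mathbb{C}^4)$, and suppose that its iterated commutators with $D$ up to order $m$ are bounded. Then $(\mathrm{Id}-\mathcal{E})^{-1}$ is bounded on $H^m$, by a constant depending only on $m$ and these bounds.

Indeed, by the Leibniz rule, the corresponding commutators of $\mathcal{E}^k$ have norm $O(k^m2^{-k})$. So the Neumann series converges on $H^m$.

\head{Proposition B.3.}
The positive zeros $z_a$ of $\Lambda$ satisfy $z_a\sim\pi a/r$, and for $\rho\geqslant0$,
\[
|\Lambda(\rho)|\geqslant c\,\langle\rho\rangle^{-3/2}\min\big(1,\ \min_a|\rho-z_a|\big).
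\]
This follows from the simplicity of the zeros of $J_1$ and the expansion $J_1(z)=\sqrt{2/(\pi z)}\cos(z-3\pi/4)+O(z^{-3/2})$, which may be differentiated (Watson, 1944).

\end{document}
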